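# On the least slack of a predefined settling-time bound under bounded time-varying gains

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed-time controller for a chain of $n$ integrators, with a known Upper Bound of the Settling Time (*UBST*) $T_f$, can be redesigned with a bounded time-varying gain so that a predefined time $T_c$ becomes a *UBST* with arbitrarily small slack. This paper determines how much gain a given slack requires. We consider redesigns that work for every base controller with *UBST* $T_f$. They may be nonlinear, evaluate the base controller several times, and have internal states, provided that all added terms are linearly bounded and the internal states also vanish at $T_c$. We prove that a gain of at most $K$ leaves a slack of at least $(T_f-\hat T)/K$, where $\hat T$ is the least *UBST* of the base controller. Under a well-posedness condition, this holds for every $n$ and for each base controller that has a shrinking family of dilated, strictly invariant convex sets. It also holds with disturbances if the redesign must accept state-dependent disturbance bounds.

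The constant is optimal. For every $K\ge T_f/T_c$, a smooth linear redesign attains equality, even under bounded disturbances, for all base controllers with $\hat T$ above a freely chosen positive threshold. Thus, in this setting, a small slack $s$ costs exactly the gain $(T_f-\hat T)/s$, whereas the time-base generator uses $s^{-T_f/\hat T+o(1)}$.

## 1. Introduction

Fixed-time controllers bring every trajectory to the origin before a deadline that does not depend on the initial state [1]. Such a deadline is called an Upper Bound of the Settling Time (*UBST*). Its distance to the least *UBST*, called the slack, measures how much faster than required the closed loop has been made.

For autonomous controllers, the least *UBST* is known for scalar families [2], but the estimates for higher-order systems are often very conservative, see e.g. [3]. Controllers with singular time-varying gains can have no slack [4], but they have inherent robustness limitations [5]. Gómez-Gutiérrez [6] combined both approaches. Given only a *UBST* $T_f$ of an autonomous controller, his redesign uses a bounded time-base generator to make a predefined $T_c$ a *UBST* with arbitrarily small slack. The gain bound grows as the slack decreases, and [6, Remark 3] leaves this trade-off to the designer.

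Related work treats other time scalings, observers, and uniform stability [7–11], and the review [12] lists the tightness of time-varying designs among its open directions. The closest lower bound known to us is due to Abdel Aal et al. [13]: a trajectory with $|\dot z|\le\kappa(t)\omega(|z|)$ can reach the origin only when $\int\kappa\,dt\ge\int_0^{|z(0)|}dr/\omega(r)$. That result needs a given modulus $\omega$, and it is attained by a radial vector field, which a chain of two or more integrators cannot realize. Moreover, it limits how *early* a trajectory can settle. To bound the slack from below, one must limit how *late* it can settle.

In this paper, we determine the trade-off of [6]. Let $\hat T$ be the least *UBST* of the base controller. We show the following:

1. Every linearly bounded redesign that settles its whole state by $T_c$, for all base controllers with *UBST* $T_f$, satisfies $sK\ge T_f-\hat T$, where $s$ is the slack and $K$ bounds the gain. This holds for each base controller satisfying the invariance and well-posedness Assumptions 1 and 2. With disturbances, the redesign must accept state-dependent disturbance bounds.
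2. The inequality persists if the redesign is tailored to the base controller, using its exact values outside an arbitrarily small ball.
3. For $K\ge T_f/T_c$, a smooth linear redesign attains equality. It needs only $T_f$ and a positive lower bound on $\hat T$.
4. For the time-base generator with parameter $\alpha$, the product $sK$ equals $(e^{\alpha(T_f-\hat T)}-1)/\alpha$.

The main contribution is the lower bound. To prove it, we modify the base controller near the origin so that $T_f$ remains a *UBST*, while every redesign needs almost $T_f-\hat T$ units of integrated gain to cross the modified region. The construction uses the time-to-go as a Lyapunov function, following Korobov [14], together with the classical counting of switchings [15] and a selection argument of Artstein and Rifford [16, 17]. Item 3 uses the known device of time-scale transformations [6, 7, 10, 11] with a different gain profile.

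**Notation:** $|\cdot|$ is the Euclidean norm and $e_1,\dots,e_n$ is the canonical basis of $\mathbb R^n$. We write $Jz=(z_2,\dots,z_n,0)^T$, $F(z,u)=Jz+e_nu$, $D_\mu=\operatorname{diag}(1,\mu,\dots,\mu^{n-1})$ and $\lfloor x\rceil^a=|x|^a\operatorname{sign}x$. A convex body is a compact convex set with the origin in its interior. Outer normals are nonzero. The initial time is $0$.

Section 2 defines base laws and redesigns. Section 3 proves the lower bound. Section 4 gives a redesign that attains it and compares it with [6]. Section 5 concludes.

## 2. Preliminaries

Consider the perturbed chain of integrators
$$\dot x=F(x,u+\delta(t)),\qquad |\delta(t)|\le L.\tag{1}$$
It is convenient to describe a controller and its admissible disturbances by one set-valued map.

**Definition 1** (Base law). A *base law* is an upper semicontinuous map $W$ from $\mathbb R^n$ to the nonempty compact intervals such that the origin of
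$$\dot z\in F(z,W(z))\tag{2}$$
is Lyapunov stable and, for some $T<\infty$, all maximal solutions are defined on $[0,\infty)$ and vanish for $t\ge T$. The least such $T$ is denoted by $\hat T(W)$.

A single-valued base law is a continuous fixed-time controller for $L=0$. A discontinuous controller $w$ for (1) corresponds to $W=\mathcal F[w]+[-L,L]$, where $\mathcal F$ is the Filippov regularization. Definition 1 also allows $L$ to depend on the state.

Notice that, for $b,\mu>0$, the equation $\dot z=F(z,u)$ is invariant under
$$z=bD_\mu\zeta,\qquad u=b\mu^n\hat u,\qquad \hat t=\mu t.\tag{3}$$

### 2.1. Redesigns

Let $X\in\mathbb R^N$ collect the states of the plant and of the controller, in any coordinates that preserve the origin.

**Definition 2** (Redesign). A *redesign* assigns to each base law $W$ the closed loop
$$\dot X\in\operatorname{co}\{f(t,X,v_1,\dots,v_\ell):v_j\in W(h_j(t,X))\},\qquad t\in[0,T_c].\tag{4}$$
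The maps $f$ and $h_j$ are fixed, measurable in $t$ and continuous in their other arguments. For some norm $\|\cdot\|$, some $C\ge1$ and some measurable $g,\gamma:[0,T_c]\to[0,C]$, they satisfy
$$\|f\|\le C\|X\|+g(t)\max_j|v_j|,\qquad |h_j|\le C\|X\|,\qquad |e_n^Th_j|\le\gamma(t)\|X\|.\tag{5}$$
The *gain* of the redesign is $\kappa(t)=g(t)\gamma(t)$.

**Definition 3** (Slack). A redesign is *correct* for $W$ if every solution of (4) starting at time $0$ extends to $[0,T_c]$ and has $X(T_c)=0$. In that case, its least *UBST* $T^*(W)$ is the supremum of the times at which some solution is nonzero, and its *slack* is $s(W)=T_c-T^*(W)$.

For instance, let $u=g(t)w(M(t)x)+k(t)^Tx$, with bounded coefficients and $\inf|M_{nn}|>0$. Using the norm $|x_n|+B\sum_{i<n}|x_i|$ with $B$ large, the gain is $|gM_{nn}|$. The other coefficients enter only the constant $C$, which may be arbitrarily large. For the bounded-gain redesign in [6, Proposition 1], $g=\kappa^n$ and $M_{nn}=\kappa^{1-n}$, so our gain is the function $\kappa$ of that paper.

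### 2.2. Nonsmooth Lyapunov functions

For a locally Lipschitz $V$, let $\partial^*V(z)$ be the set of limits of $\nabla V(z^k)$ along sequences of differentiability points $z^k\to z$. These sets are nonempty, compact and upper semicontinuous in $z$. Along any absolutely continuous curve, $\dot V\le\max_{p\in\partial^*V(z)}p^T\dot z$ almost everywhere [18, Chapter 2].

**Lemma 1** (cf. [16, 17]). *Let $P(z)\subset\mathbb R^n$ be nonempty, compact and upper semicontinuous for $z\ne0$. Let $c\ge0$, and let $U$ be continuous or identically $+\infty$. Suppose that for each $z\neq0$ some $u$ satisfies $|u|<U(z)$ and $p^TF(z,u)<-c$ for all $p\in P(z)$. Then $u$ can be chosen as a smooth function of $z\ne0$.*

*Proof.* A value that works at $z$ also works near $z$. Both conditions are convex in $u$, so these local values can be combined by a partition of unity. ∎

## 3. Main Result

Fix a base law $W$ with $\hat T(W)\le T_f$. We make one assumption on $W$ and one on its closed loop.

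**Assumption 1.** There exist a convex body $E$ and sequences $b_k>0$, $\mu_k\to\infty$ such that the diameters of $E_k=b_kD_{\mu_k}E$ tend to zero, and $\psi^TF(z,u)<0$ for every $z\in\partial E_k$, every outer normal $\psi$ of $E_k$ at $z$, and every $u\in W(z)$.

**Assumption 2.** At least one of the following holds for (4) with the given $W$:

- (a) $|h_j(t,X)|\ge\|X\|/C$ for all $j,t,X$, and solutions that reach the origin remain there.
- (b) $W$ is single-valued, and solutions are unique in forward time.

Section 4 verifies Assumption 1 for standard controllers. Time-scale redesigns satisfy Assumption 2(a).

Our argument needs a stabilizing feedback that contracts at a rate close to a large number $\lambda$ while its size is essentially $\lambda|z_n|$. For $n\ge2$, linear feedback is not suitable, since this rate requires a coefficient of order $\lambda^n$. We obtain such a feedback from a nonconvex minimum-time problem.

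Let $\lambda>0$. Let $\nu:[0,\infty)\to[0,\infty)$ be continuous, with $\nu(0)=0$ and $\nu(\sigma)-c\sigma$ nondecreasing for some $c>0$. Define
$$m(\sigma,y)=\lambda\sqrt{y^2+\nu(\sigma)^2}.$$
This function is increasing in $\sigma$ and $\lambda$-Lipschitz in $y$. A *$\sigma$-arc* is a solution of $\dot z=F(z,u)$ on $[0,\sigma]$ with
$$z(\sigma)=0,\qquad |u(t)|\le m(\sigma-t,z_n(t)).$$
A $\sigma$-arc followed by rest at the origin is a $\sigma'$-arc for every $\sigma'>\sigma$. Let $\theta(z)$ be the infimum of the $\sigma$ for which a $\sigma$-arc starts at $z$.

By controllability and $m\ge\lambda\nu$, the function $\theta$ is locally bounded and $\theta(z)\to0$ as $z\to0$. By the Grönwall inequality in reverse time and the Arzelà–Ascoli theorem, the infimum is attained, and the sets $\{\theta\le\sigma\}$ are compact and shrink to the origin as $\sigma\to0$.

**Lemma 2.** *The function $\theta$ is locally Lipschitz outside the origin. For $z\ne0$ and $p\in\partial^*\theta(z)$:*

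1. $p^TJz-|p_n|\,m(\theta(z),z_n)\le-1$.
2. *Some $\theta(z)$-arc from $z$ has input $u=-m\operatorname{sign}\psi_n$, where*
$$\dot\psi=-J^T\psi-a(t)\psi_ne_n,\qquad\psi(0)=p,\qquad|a(t)|\le\lambda.\tag{6}$$

*Moreover, for every $\varepsilon\in(0,1)$ there is a continuous $w_0:\mathbb R^n\to\mathbb R$, smooth outside the origin, such that for all these $z$ and $p$,*
$$|w_0(z)|\le m(\theta(z),z_n),\qquad p^TF(z,w_0(z))\le-(1-\varepsilon).\tag{7}$$

*Proof. Lipschitz continuity.* Let $z,z'$ be nearby points of a compact set not containing the origin. On this set, $\theta\ge2\sigma_0$ for some $\sigma_0>0$. Regard a $\theta(z)$-arc from $z$ as a $(\theta(z)+\xi)$-arc, with $0<\xi\le1$. On $[0,\sigma_0]$ it satisfies the input constraint with a margin $c'\xi$, where $c'>0$ depends only on the compact set.

Add to it a solution that goes from $z'-z$ to $0$ during $[0,\sigma_0]$, with state and input of size $O(|z'-z|)$. The sum is an arc if $\xi$ is a large enough fixed multiple of $|z'-z|$. Hence $\theta(z')\le\theta(z)+O(|z'-z|)$.

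*Item 1.* Along a $\theta(z)$-arc from $z$ we have $\theta(z(t))\le\theta(z)-t$. Letting $t\downarrow0$ gives item 1 at differentiability points, and the general case follows by taking limits. In particular, $p\ne0$.

*Item 2.* First, for any solution of (6) with $p\neq 0$, the function $\psi_n$ has at most $n-1$ zeros. Indeed, $\psi_{n-1}$ is a polynomial of degree at most $n-2$ (put $\psi_0=0$), and
$$\tfrac{d}{dt}\big(e^{\int_0^ta}\psi_n\big)=-e^{\int_0^ta}\psi_{n-1}.$$
If $\psi_{n-1}\not\equiv0$, apply Rolle's theorem. Otherwise $p=p_ne_n$, and $\psi_n$ never vanishes.

Let $\theta$ be differentiable at $z$, and put $\sigma=\theta(z)$, $p=\nabla\theta(z)$. Write the input as $u=q(t)m(\sigma-t,z_n)$ with $|q|\le1$. Every measurable $q$ determines a $\sigma$-arc by backward integration, and its initial point has $\theta\le\sigma$. Thus, a $\sigma$-arc from $z$ maximizes $\theta(z(0))$ over all $q$.

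Take $a=q\,\partial_ym$ along this arc. Consider a variation $\delta q$ with $|q+\delta q|\le1$ that vanishes near $t=\sigma$. The corresponding state variation satisfies $\frac d{dt}(\psi^T\delta z)=\psi_nm\,\delta q$ and $\delta z(\sigma)=0$. Therefore,
$$0\ge p^T\delta z(0)=-\int_0^\sigma\psi_nm\,\delta q\,dt,$$
which forces $q=-\operatorname{sign}\psi_n$ almost everywhere.

For a general $p=\lim\nabla\theta(z^k)$, pass to a subsequence along which the arcs and the solutions of (6) converge uniformly and the coefficients $a$ converge weakly. The limit $\psi_n$ has finitely many zeros, so the inputs converge almost everywhere. This proves item 2.

*The feedback.* We claim that no $p,\bar p\in\partial^*\theta(z)$ have $p_n>0>\bar p_n$. Otherwise, item 2 gives two $\sigma$-arcs from $z$, with $\sigma=\theta(z)$, last components $y,\bar y$ and normalized inputs $q,\bar q$. Their inputs have opposite signs near $t=0$, so $d=y-\bar y\not\equiv0$.

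The arcs have the same endpoints. Hence $d(0)=d(\sigma)=0$ and, integrating by parts, $d$ is orthogonal to all polynomials of degree at most $n-2$. It follows that $d$ takes nonzero values of alternating signs at $n$ interior points. On the other hand,
$$\dot d=(q-\bar q)\,m(\sigma-t,y)+\beta(t)d,\qquad|\beta|\le\lambda.$$
So $e^{-\int_0^t\beta}d$ is monotone on each of the at most $n$ intervals on which $q=\pm1$ is constant. However, a function that vanishes at both ends and alternates in sign at $n$ interior points needs at least $n+1$ monotone pieces. This proves the claim.

By the claim and item 1, one of the two values $u=\pm m(\theta(z),z_n)$ gives $p^TF(z,u)\le-1$ for all $p\in\partial^*\theta(z)$ simultaneously. Reduce $|u|$ slightly and apply Lemma 1 to obtain (7). Finally, $m(\theta(z),z_n)\to0$ as $z\to0$, so $w_0(0)=0$ makes $w_0$ continuous. ∎

The next lemma shows that, if $\nu$ grows at a rate slightly below $\lambda$, its contribution to the size of $w_0$ is negligible.

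**Lemma 3.** *Let $\varepsilon\in(0,1)$, $\Theta>2\varepsilon$ and $\rho>0$. Suppose that $\nu(\sigma)=\rho e^{(1-\varepsilon)\lambda(\sigma-\Theta)}$ on $[\varepsilon,\Theta]$. There is $\lambda_0(n,\varepsilon)\ge1$ such that, for $\lambda\ge\lambda_0$ and $|z|\le\rho$, we have $\theta(z)\le\Theta$ and*
$$m(\theta(z),z_n)\le\lambda|z_n|+|z|+\lambda\rho\,e^{-(1-\varepsilon)(\Theta-2\varepsilon)\lambda}.\tag{8}$$

*Proof.* We show that, for large $\lambda$ and every $\sigma\in[2\varepsilon,\Theta]$,
$$|z|\le\lambda\nu(\sigma)\quad\Longrightarrow\quad\theta(z)\le\sigma.\tag{9}$$
For $t\in[0,\varepsilon]$, let $N(t)=\nu(\sigma-t)=\nu(\sigma)e^{-(1-\varepsilon)\lambda t}$. If $\phi\ge0$ and $-\varepsilon\lambda\le\dot\phi\le\lambda$, then $y=N\sinh\phi$ satisfies
$$|\dot y|=N\,|\dot\phi\cosh\phi-(1-\varepsilon)\lambda\sinh\phi|\le\lambda N\cosh\phi=m(\sigma-t,y).$$
The same constraint then holds for $cy$ whenever $|c|\le1$.

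For $a>0$, define $r_0=0$, $t_0=a/\varepsilon$ and
$$r_j=\frac{t_{j-1}+a}{\varepsilon},\qquad t_j=r_j+\frac{r_j-t_{j-1}}{\varepsilon},\qquad j=1,\dots,n-1.$$
These times are proportional to $a$. Choose $a$ so that $t_{n-1}=\varepsilon$.

Let $\phi_0=\lambda(a-\varepsilon t)$ on $[0,t_0]$. For $j\ge1$, let $\phi_j$ rise from zero with slope $\lambda$ on $[t_{j-1},r_j]$ and return to zero with slope $-\varepsilon\lambda$ on $[r_j,t_j]$. Extend these functions by zero and put $y_j=N\sinh\phi_j$.

Their supports do not overlap. So, for $|c_j|\le1$, the function $\sum c_jy_j$ is the last component of a $\sigma$-arc from $\sum c_jz^j$, where
$$z^j_n=y_j(0),\qquad z_i^j=-\int_0^\varepsilon\frac{(-t)^{n-1-i}}{(n-1-i)!}\,y_j(t)\,dt\quad(i<n).$$
On the support of $y_j$,
$$\frac{y_j(t)}{\nu(\sigma)}=\frac12\exp\big(\lambda a-\lambda\max\{\varepsilon(r_j-t),\,t-r_j\}\big)+O(1).$$

Put $A=\nu(\sigma)e^{\lambda a}$. The vectors $z^j/A$ depend only on $n,\varepsilon,\lambda$. As $\lambda\to\infty$, $z^0/A\to e_n/2$. For $j\ge1$, $\lambda z^j/A$ tends to a nonzero multiple of
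$$\Big(\frac{(-r_j)^{n-2}}{(n-2)!},\dots,-r_j,\,1,\,0\Big)^T.$$
Since the $r_j$ are distinct, these $n$ limits form a basis. Hence, for large $\lambda$, the points $\sum c_jz^j$ cover the ball of radius $c(n,\varepsilon)A/\lambda\ge\lambda\nu(\sigma)$ about the origin. This proves (9).

Now let $|z|\le\rho=\nu(\Theta)$. By (9), $\theta(z)\le\Theta$. If $\theta(z)>2\varepsilon$, letting $\sigma\uparrow\theta(z)$ in (9) gives $\lambda\nu(\theta(z))\le|z|$. Otherwise, $\nu(\theta(z))\le\nu(2\varepsilon)$. In both cases, (8) follows from $m\le\lambda|z_n|+\lambda\nu$. ∎

It remains to connect $w_0$ to $W$. This is a problem of uniting a local and a global controller, cf. [19], with the extra requirement that the transition take negligible time. We use the convex body
$$R=\Big\{-\int_0^\infty e^{-Jt}e_nu(t)\,dt:\ |u(t)|\le e^{-t}\Big\}.$$
Multiplying $E$ by a constant and dividing the $b_k$ by it, we assume that $3R\subset\operatorname{int}E$. Define
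$$C_\tau=\begin{cases}3\tau R,&0\le\tau\le1,\\ 3(2-\tau)R+(\tau-1)E,&1\le\tau\le2,\\(\tau-1)E,&\tau\ge2,\end{cases}\qquad V(\zeta)=\min\{\tau:\zeta\in C_\tau\}.$$

**Lemma 4.** *Under Assumption 1, $V$ is Lipschitz and, for $\zeta\ne0$, every element of $\partial^*V(\zeta)$ is an outer normal of $C_{V(\zeta)}$ at $\zeta$. There is a smooth $v:\mathbb R^n\setminus\{0\}\to\mathbb R$ such that $\psi^TF(\zeta,v(\zeta))<0$ for every outer normal $\psi$ of $C_{V(\zeta)}$ at $\zeta$.*

*Proof.* On the unit sphere, the support function of $C_\tau$ increases with $\tau$ at a rate between two positive constants $c_1\le c_2$. Thus, $V$ is Lipschitz, $\{V=\tau\}=\partial C_\tau$, and $V$ grows at rate at least $1/c_2$ along unit outer normals. By convexity of $C_\tau$, each gradient of $V$ is an outer normal, of length at least $1/c_2$. This property passes to limits.

Call a convex body *contractive* if at each boundary point $\zeta$ some $u$ gives $\psi^TF(\zeta,u)<0$ for all outer normals $\psi$ at $\zeta$. By Assumption 1 and (3), $E$ is contractive.

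To see that $R$ is contractive, let $u(\cdot)$ represent a point $\zeta\in\partial R$. For every outer normal $\psi$ at $\zeta$, maximality of $\psi^T\zeta$ forces $u(t)=-e^{-t}\operatorname{sign}(\psi^Te^{-Jt}e_n)$ almost everywhere. In particular, $u(0^+)$ is well defined. The trajectory from $\zeta$ under $u$ satisfies $\zeta(t)\in e^{-t}R$. Therefore, $\psi^TF(\zeta,u(0^+))\le-\psi^T\zeta<0$.

Positive multiples of contractive bodies are contractive. So are their Minkowski sums, because $F$ is linear and a normal of the sum at $\zeta'+\zeta''$ is a normal of the summands at $\zeta'$ and $\zeta''$. Hence every $C_\tau$ with $\tau>0$ is contractive. Apply Lemma 1, taking for $P(\zeta)$ the unit outer normals of $C_{V(\zeta)}$ at $\zeta$. ∎

**Lemma 5.** *Let $W$ satisfy Assumption 1 and let $0<\Delta'<\Delta$. For every sufficiently large $\lambda$ and every $r>0$, there exist a base law $\tilde W$ and $\rho\in(0,r)$ such that:*

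1. *$\tilde W(z)=W(z)$ for $|z|\ge r$.*
2. *$\hat T(\tilde W)\le\hat T(W)+\Delta$.*
3. *For $|z|\le\rho$, $\tilde W$ is single-valued and*
$$|\tilde W(z)|\le\lambda|z_n|+|z|+\rho e^{-\lambda\Delta'}.\tag{10}$$
4. *If $W$ is single-valued, then so is $\tilde W$, and $\sup|\tilde W-W|\le r$.*

*Proof. Parameters.* Choose $\Theta\in(\Delta',\Delta)$ and $\varepsilon\in(0,1)$ with
$$(1-\varepsilon)(\Theta-2\varepsilon)>\Delta',\qquad\frac{\Theta+\varepsilon}{1-\varepsilon}<\Delta.\tag{11}$$
Fix $\lambda\ge\lambda_0(n,\varepsilon)$ so large that the last term of (8) is at most $\rho e^{-\lambda\Delta'}$. Let $b=b_k$ and $\mu=\mu_k$, where $k$ will be large. The constants below may depend on $\lambda$, but not on $k$.

Define $\rho$ by $\lambda\rho e^{\mu\varepsilon}=b\mu^n$. Let $\nu$ be as in Lemma 3 on $[\varepsilon,\Theta]$, linear on $[0,\varepsilon]$, and equal to $\rho e^{\mu(\sigma-\Theta)}$ for $\sigma\ge\Theta$. Take $\theta$ and $w_0$ from Lemma 2.

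We work in the variables (3), and write $\hat W,\hat w_0$ for the transformed laws. Put
$$\vartheta(\zeta)=\mu\big(\theta(bD_\mu\zeta)-\Theta-\varepsilon\big).$$
The derivative of $\vartheta$ in the new time equals that of $\theta$ in the old time.

*Matching with $R$.* We claim that, for some $c>0$ and all large $k$,
$$|\vartheta(\zeta)|\le1,\quad p\in\partial^*\vartheta(\zeta)\quad\Longrightarrow\quad\zeta\in3R\setminus\tfrac13R,\quad p^TF(\zeta,v(\zeta))\le-c.\tag{12}$$
Take such $\zeta,p$ and write $\xi=\vartheta(\zeta)$. In the new variables, the arc from Lemma 2 has duration $S=\mu(\Theta+\varepsilon)+\xi$ and input $-\hat m\operatorname{sign}\psi_n$. Here $\psi$ solves (6) with $|a|\le\lambda/\mu$, and
$$\hat m(t)=\sqrt{(\lambda\zeta_n(t)/\mu)^2+N(t)^2},\qquad N(t)=\frac{\nu((S-t)/\mu)}{\nu(\Theta+\varepsilon)}.$$
We have $N(t)=e^{\xi-t}$ for $t\le\mu\varepsilon+\xi$. Afterwards, both of these functions lie in $[0,e^{-\mu\varepsilon}]$. The Grönwall inequality in reverse time gives
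$$|\zeta_n(t)|\le e^{\lambda S/\mu}\int_t^SN=O(e^{-t}+\mu e^{-\mu\varepsilon}).$$
Consequently, on $[0,S]$,
$$\hat m(t)=e^{\xi-t}+O(e^{-t}/\mu+e^{-\mu\varepsilon}).\tag{13}$$

Consider any sequence of such pairs with $k\to\infty$. Along a subsequence, $\xi\to\bar\xi\in[-1,1]$ and $p/|p|\to\bar p$. Then $\psi_n(t)/|p|$ converges locally uniformly to the nonzero polynomial $\bar p^Te^{-Jt}e_n$. By (13), $S=O(\mu)$ and dominated convergence,
$$\zeta=\int_0^Se^{-Jt}e_n\hat m\operatorname{sign}\psi_n\,dt\ \longrightarrow\ \bar\zeta=\int_0^\infty e^{-Jt}e_n\,e^{\bar\xi-t}\operatorname{sign}(\bar p^Te^{-Jt}e_n)\,dt.$$
The point $\bar\zeta$ maximizes $\bar p^T\zeta$ over $e^{\bar\xi}R$. So it is a boundary point of this body with outer normal $\bar p$.

Since $1/3<e^{\bar\xi}<3$, the point $\bar\zeta$ is interior to $3R\setminus\frac13R$, and Lemma 4 gives $\bar p^TF(\bar\zeta,v(\bar\zeta))<0$. Moreover, $|p|$ is bounded away from zero by item 1 of Lemma 2. As the sequence was arbitrary, (12) follows.

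The connected set $\frac13R$ avoids $\{|\vartheta|\le1\}$ and contains the origin, so it lies in $\{\vartheta<-1\}$. The compact set $\{\vartheta\le1\}$ has its boundary in the convex set $3R$, so it lies in $3R$.

*The modified law.* By Assumption 1, Lemma 4 and upper semicontinuity, there are $c_k,\omega_k>0$ such that, on $\{2\le V\le2+\omega_k\}$, the value $v$ and all values of $\hat W$ give $p^TF\le-c_k$ for all $p\in\partial^*V$. Choose $0<\omega<\min\{1,c_k,\omega_k\}$, and put $\chi=(V-2)/\omega$. In the new variables, define $\tilde W$ as
$$\begin{cases}\hat w_0,&\vartheta\le-1,\\-\vartheta\,\hat w_0+(1+\vartheta)v,&-1\le\vartheta\le0,\\v,&\vartheta\ge0,\ V\le2,\\(1-\chi)v+\chi\hat W,&2\le V\le2+\omega,\\\hat W,&V\ge2+\omega.\end{cases}$$
This map is upper semicontinuous with compact interval values. Every solution passes through the following stages, possibly skipping the first ones. Durations are given in the original time.

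- It solves (2) until it reaches $\{V\le2+\omega\}$. This takes at most $\hat T(W)$.
- It enters $E=\{V\le2\}$ within time $\omega/(c_k\mu)\le1/\mu$ and remains there.
- While $\vartheta>0$, it follows $v$ in $E\setminus\frac13R$, where $V$ decreases at a rate independent of $k$ in the new time. So it reaches $\{\vartheta\le0\}$ within time $O(1/\mu)$.
- By (7) and (12), $\vartheta$ decreases at rate at least $\min\{c,1-\varepsilon\}$ on $\{|\vartheta|\le1\}$ in the new time. So it enters $\{\vartheta\le-1\}$ within time $O(1/\mu)$ and remains there.
- There, $\dot\theta\le-(1-\varepsilon)$ outside the origin. So it reaches the origin within time $(\Theta+\varepsilon)/(1-\varepsilon)$ and remains there.

The last stage also gives Lyapunov stability. Hence $\tilde W$ is a base law, and item 2 follows from (11) for large $k$.

*The remaining items.* The modification is confined to $2E_k$, which gives item 1. Also $\rho\to0$, because $b\mu^{n-1}\to0$. By Lemma 3, the ball $|z|\le\rho$ lies in $\{\theta\le\Theta\}$, where $\vartheta\le-\mu\varepsilon\le-1$. So item 3 follows from (7) and (8).

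Finally, let $W$ be single-valued. Then it is continuous with $W(0)=0$, and $|\tilde W|\le|W|+O(b\mu^n)$ on $2E_k$. For item 4, it suffices to have $b_k\mu_k^n\to0$. If $n=1$, the $\mu_k$ are free, and we take $\mu_k=b_k^{-1/2}$. If $n\ge2$ and the limit failed, then $\hat W\to0$ uniformly on $E$ along a subsequence. Since $E$ is invariant under each $\hat W$, it would be invariant under $e^{Jt}$ for $t\ge0$. This is impossible for a bounded neighborhood of the origin. ∎

We can now prove the lower bound.

**Theorem 1.** *Let $W$ be a base law with $\hat T(W)\le T_f$, and consider a redesign with gain $\kappa$. Let Assumptions 1 and 2 hold. Suppose that, for some $r_0>0$, the redesign is correct for every base law $\tilde W$ that has $\hat T(\tilde W)\le T_f$ and coincides with $W$ for $|z|\ge r_0$. If $W$ is single-valued, this is required only for single-valued $\tilde W$. Then*
$$\int_{T^*(W)}^{T_c}\kappa(t)\,dt\ \ge\ T_f-\hat T(W).\tag{14}$$
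*In particular, if $\kappa\le K$, then $s(W)\,K\ge T_f-\hat T(W)$.*

*Proof.* We may assume that $\Delta=T_f-\hat T(W)>0$. Let $X$ be a solution of (4) with $X(t_1)\ne0$. Fix $\Delta'\in(0,\Delta)$ and a large $\lambda$, and apply Lemma 5 with $r<r_0$. The redesign is correct for the resulting $\tilde W$.

For small $r$, the closed loop with $\tilde W$ has a solution $\tilde X$ with $\|\tilde X(t_1)\|\ge r$:

- Under Assumption 2(a), the arguments $h_j(t,X(t))$ are bounded away from zero on $[0,t_1]$. So, for small $r$, $X$ itself solves the modified loop on this interval.
- Under Assumption 2(b), $\tilde W\to W$ uniformly as $r\to0$. By the Arzelà–Ascoli theorem and uniqueness, the modified solutions from $X(0)$ converge to $X$ uniformly on $[0,t_1]$.

By correctness, $\tilde X$ extends to $[0,T_c]$ and $\tilde X(T_c)=0$. Let $t_2>t_1$ be the last time at which $\|\tilde X\|=\rho/C$. On $[t_2,T_c]$, all arguments $h_j$ lie in the ball $|z|\le\rho$. By (5) and (10),
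$$\|\dot{\tilde X}\|\le\big(C+C^2+\lambda\kappa(t)\big)\|\tilde X\|+C\rho e^{-\lambda\Delta'}.$$
The Grönwall inequality, applied backward from $T_c$, gives
$$\frac\rho C\le CT_c\,\rho\,e^{-\lambda\Delta'}\exp\Big((C+C^2)T_c+\lambda\int_{t_1}^{T_c}\kappa\,dt\Big).$$
Cancel $\rho$, take logarithms, divide by $\lambda$ and let $\lambda\to\infty$. This yields $\int_{t_1}^{T_c}\kappa\,dt\ge\Delta'$. Since $\Delta'$ can be arbitrarily close to $\Delta$, and $t_1$ to $T^*(W)$, we obtain (14). ∎

Hölder's inequality gives the following consequence.

**Corollary 1.** *Under the hypotheses of Theorem 1, if $\hat T(W)<T_f$, then the slack is positive, and $\|\kappa\|_{L^p}\,s(W)^{1-1/p}\ge T_f-\hat T(W)$ for every $1\le p\le\infty$.*

**Remark 1.** The constant $C$, the number of controller states and the number of evaluations of $W$ do not appear in (14). Neither does $r_0$. Thus, exact knowledge of the base controller outside a small ball does not improve the trade-off.

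**Remark 2.** Theorem 1 concerns redesigns whose finite-time convergence comes from the base controller. The bounds (5) cannot simply be dropped: for $n=1$ and $L=0$, the controller $u=-(\pi/T_c)(\lfloor x\rceil^{1/2}+\lfloor x\rceil^{3/2})$ ignores $W$ and has no slack. Controllers that use delays, or that retain the initial condition as in [20, 21], are also outside its scope.

**Remark 3.** The law $\tilde W$ has no disturbance near the origin. So, for $L>0$, Theorem 1 uses correctness for state-dependent disturbance bounds. Time-scale redesigns have this property. We make no claim for redesigns that are required to work only for one constant $L>0$.

## 4. Examples: Redesigning autonomous controllers with the least slack

Let $\kappa$ be smooth and positive, with $\int_0^{T_c}\kappa\,dt=T_f$. Define the row vectors
$$M_1=\kappa^ne_1^T,\qquad M_{i+1}=\kappa^{-1}(\dot M_i+M_iJ),\qquad i=1,\dots,n,\tag{15}$$
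and let $M(t)$ be the matrix with rows $M_1,\dots,M_n$.

**Proposition 1.** *Let $W=\mathcal F[w]+[-L,L]$ be a base law with $\hat T(W)\le T_f$. Under the controller*
$$u=w(M(t)x)-M_{n+1}(t)x,\tag{16}$$
*system (1) becomes $\dot X\in\kappa(t)F(X,W(X))$ in the coordinates $X=Mx$. This redesign has gain $\kappa$. For every base law with least UBST at most $T_f$, it is correct, satisfies Assumption 2(a), and attains equality in (14).*

*Proof.* By induction, $M$ is lower triangular with $M_{ii}=\kappa^{n+1-i}$. Hence it is invertible, and
$$\dot X_i=\kappa X_{i+1}\quad(i<n),\qquad\dot X_n=\kappa(M_{n+1}x+u+\delta)=\kappa(w(X)+\delta).$$
This is (4) with $f=\kappa F$, $h_1=X$, $g=\kappa$ and $\gamma=1$. In the time $\tau=\int_0^t\kappa$, it is exactly (2). Thus $\int_0^{T^*(W)}\kappa\,dt=\hat T(W)$, and the claims follow. ∎

Notice that the factor $\kappa^n$ is placed in the argument of $w$ rather than at its output, as it is in [6]. For this reason, the base controller faces the same disturbance bound $L$ as the plant.

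**Corollary 2.** *Let $K\ge T_f/T_c$ and $0<\tau_0\le T_f$. There is a smooth gain $0<\kappa\le K$ such that, for every base law with $\tau_0\le\hat T(W)\le T_f$, the redesign (16) is uniformly Lyapunov stable, has $T_c$ as a UBST, and satisfies*
$$s(W)=\frac{T_f-\hat T(W)}{K}.\tag{17}$$
*The coefficients of $x_j$ in (16) are at most $c(n,\tau_0)K^{n+1-j}$ in absolute value.*

*Proof.* Fix a smooth $\chi:\mathbb R\to(0,1]$ with $\chi=1$ on $[0,\infty)$, $\chi(y)=y^{-2}$ for all sufficiently negative $y$, and $\int_{-\infty}^0\chi\le\tau_0$. Put $\kappa(t)=K\chi(K(t-t_K))$ for $t\ge0$.

The integral $\int_0^{T_c}\kappa$ equals $KT_c\ge T_f$ for $t_K=0$, and is at most $\tau_0$ for $t_K=T_c$. By continuity, it equals $T_f$ for some $t_K\in[0,T_c]$. Since $\int_0^{t_K}\kappa\le\tau_0\le\hat T(W)$, we have $\kappa=K$ on $[T^*(W),T_c]$. So (17) follows from Proposition 1.

Both $M$ and $M^{-1}$ are bounded on $[0,\infty)$, so stability of (2) gives uniform stability. Finally, by (15), $M_{ij}$ equals $K^{n+1-j}\chi^{n+1-i}$ times a polynomial in the bounded functions $\chi^{(l)}/\chi$. ∎

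### 4.1. Standard base controllers and the time-base generator

We first verify Assumption 1 for two known families.

**Example 1.** The controller of Basin et al. [3], as used in [6], has the form
$$w(z)=-\sum_{i=1}^nk_{n+1-i}\big(\lfloor z_i\rceil^{a_i}+\lfloor z_i\rceil^{a_i'}\big),\qquad a_i=\frac{1-nd}{1-(i-1)d},\qquad a_i'>1,$$
where $\xi^n+k_1\xi^{n-1}+\dots+k_n$ is Hurwitz and $d>0$ is small. Apply (3) with $\mu=b^{-d}$. As $b\to0$, the transformed controller converges locally uniformly to $-\sum k_{n+1-i}\lfloor\zeta_i\rceil^{a_i}$.

For small $d$, this limit is close to the linear feedback with the same coefficients. So, as in [22], it points strictly into a Lyapunov ellipsoid $E$ of that feedback. Hence, for small $d$, the controller satisfies Assumption 1 whenever it is fixed-time stabilizing.

**Example 2.** The fixed-time controllers of Polyakov, Efimov and Perruquetti [23] exist for every $n$. They have a strictly decreasing implicit Lyapunov function whose small sublevel sets are the ellipsoids $bD_{b^{-d}}E$, with $d>0$. Thus, they satisfy Assumption 1. Replacing $w$ by $\mu^nw(D_\mu^{-1}\,\cdot)$ preserves the assumption and divides $\hat T$ by $\mu$. So, for every $n$, every value $\hat T\in(0,T_f]$ occurs in Theorem 1.

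We now compare (17) with the gain used in [6].

**Example 3.** Let $\hat T=\hat T(W)<T_f$, and consider
$$\kappa(t)=\frac{\eta}{\alpha(T_c-\eta t)},\qquad\eta=1-e^{-\alpha T_f},\qquad\alpha>0.$$
Solving $\int_0^{T^*}\kappa\,dt=\hat T$ gives $T^*=\eta^{-1}T_c(1-e^{-\alpha\hat T})$. Hence, as in [6, Corollary 2], the slack and the gain bound are
$$s=T_c\,\frac{e^{\alpha(T_f-\hat T)}-1}{e^{\alpha T_f}-1},\qquad K=\frac{e^{\alpha T_f}-1}{\alpha T_c}.$$
Their product is $(e^{\alpha(T_f-\hat T)}-1)/\alpha$, which exceeds the optimal value $T_f-\hat T$ for every $\alpha$. Making $s\to0$ requires $\alpha\to\infty$, and then $K=s^{-T_f/\hat T+o(1)}$. Thus, the conservativeness of $T_f$ enters the exponent of the gain, whereas in (17) it enters only a constant factor.

For instance, let $T_f=T_c=10$ and $\hat T=1$. For a slack of $0.1$, the time-base generator needs $\alpha\approx4.6$ and $K\approx2.2\times10^{18}$. Corollary 2 gives the same slack with $K=90$. No redesign satisfying the hypotheses of Theorem 1 achieves it with a smaller gain bound.

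## 5. Conclusion

We determined the trade-off between gain and slack for linearly bounded redesigns of fixed-time controllers. Under the invariance, well-posedness and correctness hypotheses of Theorem 1, their product is at least the overestimation $T_f-\hat T$ of the base controller, for chains of any length. Nonlinear terms, internal states that settle by $T_c$, and repeated evaluations of the base controller do not reduce it. A time scaling that saturates at its maximum attains this value. Thus, the time-scaling principle of [6] is optimal in this class, although its gain profile is not.

We do not know whether Assumption 1 can be removed. Redesigns restricted to one constant disturbance bound, and the least sensitivity to measurement noise compatible with a given slack, are also left for future work.
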